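\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}

\title{Kernel DMD Forecasts of Entire Maps Converge from\\
One Typical Orbit of a Nondegenerate Hyperbolic Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear dynamics never give bounded Koopman operators over the native spaces of
the Gaussian RBF and exponential dot product kernels. This manuscript proves that
unregularized dynamic mode decomposition (DMD) with these kernels can still produce
convergent forecasts from a single noise-free chaotic orbit. The orbit is assumed to
be typical for a Gibbs measure on an infinite mixing hyperbolic basic set, near which
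the map is an analytic diffeomorphism. The stable and unstable slices of the measure
must not charge analytic hypersurfaces, a condition that always holds in the plane.
Under these assumptions, the forecasts converge to the true dynamics at every point
of $\R^n$ if and only if the map is entire. For polynomial maps and the Gaussian
kernel, the error from $m$ snapshots, at a fixed horizon and on a fixed polydisc, is
$N^{-N/2}e^{O(N)}$ with $N\approx(n!\,m)^{1/n}$, and the horizon of accurate
prediction is of order $\log m$.
\end{abstract}

\section{Introduction}

Dynamic mode decomposition (DMD) turns snapshots of an orbit $x_{i+1}=F(x_i)$ into a
linear model whose powers predict future states. In its kernel form (Williams et al.,
2015), the model acts on the span of the kernel functions centered at the snapshots.
Gonzalez et al.\ (2021) derived it as a finite rank representation of the Koopman
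operator $\mathcal K_Fg=g\circ F$ over a reproducing kernel Hilbert space (RKHS).
Their aim was a theory whose conclusions hold at every state, as opposed to the almost
everywhere conclusions of ergodic theory.

The same work identified the obstacle. Over the native space of the Gaussian RBF,
$\mathcal K_F$ is bounded only if $F$ is affine. See also Ikeda et al.\ (2022),
Colbrook et al.\ (2026), and, for the exponential dot product kernel, Carswell et al.\
(2003). Gonzalez et al.\ therefore formulated their algorithm for unbounded operators.
They observed accurate predictions, but gave no convergence theorem.

Existing guarantees concern other settings. Korda and Mezi\'c (2018) work in $L^2$,
with the large data limit taken before the dictionary is enlarged. K\"ohne et al.\
(2025) obtain uniform bounds for Wendland kernels, whose native spaces are Koopman
invariant. Boull\'e et al.\ (2025) design residual-based algorithms for spectra over
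RKHSs. Fassler et al.\ (2026) prove super-polynomial rates for oversampled polynomial
dictionaries on a cube. The closest result is due to Yarotsky (2012): in \emph{one}
variable, Gaussian interpolation at arbitrary nodes converges for functions analytic
in a large enough domain. His proof uses an explicit error formula for univariate
interpolation. In several variables, stability depends on how close the nodes come to
algebraic hypersurfaces of high degree. In DMD the nodes are also determined by a
single initial state, and they may lie on a fractal of small dimension.

This manuscript establishes convergence of that algorithm, unchanged, from one chaotic
orbit in $\R^n$, $n\ge2$. The orbit is assumed to be typical for a Gibbs measure that
is \emph{diffuse} in the sense of \eqref{eq:diffuse}. Theorem~\ref{thm:diffuse} proves
this property for mixing hyperbolic basic sets of analytic diffeomorphisms, under a
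nondegeneracy condition that every planar horseshoe satisfies. Let $\hat F_m^k$ be the
$k$-step forecast built on $m$ snapshots. Theorem~\ref{thm:main} shows that, almost
surely,
\[
 \hat F_m^k(x)\to F^k(x)\ \text{ for all $x\in\R^n$ and all $k$}
 \quad\Longleftrightarrow\quad F\text{ is entire}.
\]
For polynomial $F$ it also determines the order of the prediction horizon and, for the
Gaussian kernel, the rate. Convergence holds far from the data, the kernel width is
arbitrary and fixed, and nothing is assumed about the domain of $\mathcal K_F$.

The main step is Theorem~\ref{thm:lagrange}: such an orbit admits Lagrange polynomials
of asymptotically minimal degree and of exponential size. Its proof borrows the
division into concentrated and spread vectors from Rudelson and Vershynin (2008).
Diffuseness is a variant of the H\"older continuity of super-potentials studied by
Dinh and Nguy\^en (2014). Its verification uses a theorem of Siu (1974) and the idea,
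familiar from Logunov (2018), of forcing a doubling index to drop under subdivision.

\section{Reproducing Kernel Hilbert Spaces}\label{sec:rkhs}

Throughout, $n\ge 2$, $|z|$ is the maximum norm on $\C^n$, and $(z)_k$ is the $k$-th
coordinate of $z$. Write
\[
 M_f(x,r)=\sup_{z\in\C^n,\ |z-x|\le r}|f(z)|,\qquad \|f\|_R=M_f(0,R).
\]
Let $\Pol_d$ be the space of complex polynomials of degree at most $d$. A polynomial
$p$ is \emph{normalized} if $\|p\|_1=1$. Normalized polynomials are uniformly
Lipschitz on $\{|z|\le3/4\}$. Bernstein's inequality states that
$M_p(x,sr)\le s^dM_p(x,r)$ for $p\in\Pol_d$ and $s\ge1$. If $\tau$ is the Taylor
polynomial of degree $d$ of a holomorphic $f$ at $0$, then
\begin{equation}\label{eq:taylor}
 \|f-\tau\|_\rho\le(\rho/R)^d\|f\|_R\qquad(2\rho\le R).
\end{equation}
Let $N(k)$ be the least $d$ with $\dim\Pol_d>k$. Any $k$ points are zeros of a
normalized polynomial in $\Pol_{N(k)}$. For $m$ snapshots, set
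\[
 N=N(m)=(n!\,m)^{1/n}+O(1).
\]
The positive constants $C$ and $c$ may change from line to line. They may depend on
the system and the kernel, but not on $m$, which is always taken to be large.

Fix $\gamma>0$. The two kernels are $K(z,x)=\Theta(z)e^{\gamma z^Tx}\Theta(x)$, where
$\Theta(z)=e^{-\gamma z^Tz/2}$ for the Gaussian RBF and $\Theta=1$ for the exponential
dot product kernel. The complexified native space $H$ consists of the functions
$f=\Theta\sum_\beta f_\beta z^\beta$ with
$\|f\|_H^2=\sum_\beta|f_\beta|^2\beta!\,\gamma^{-|\beta|}<\infty$.

For distinct snapshots $x_1,\dots,x_m$, let $V_m$ be the span of the functions
$K(\cdot,x_i)$, and let $G=(K(x_i,x_j))$ be the Gram matrix. For any function $f$, let
$I_mf\in V_m$ be its interpolant at the snapshots. On $H$, the operator $I_m$ is the
orthogonal projection onto $V_m$. The DMD matrix $G^{-1}(K(x_{i+1},x_j))_{i,j=1}^m$
represents $I_m\mathcal K_F$ on $V_m$. With $g_{id}(x)=x$, the forecast is
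\begin{equation}\label{eq:forecast}
 \hat F_m^k=(I_m\mathcal K_F)^kI_m\,g_{id},
\end{equation}
taken coordinatewise. When the matrix is diagonalizable, this is the modal sum
$\sum_j\hat\xi_j\lambda_j^k\hat\varphi_j$ of Gonzalez et al.\ (2021).

\section{Concerning Sampling along Chaotic Orbits}

\subsection{Gibbs Orbits}

Let $(\Sigma,\sigma)$ be a two-sided mixing subshift of finite type, and let $\Prob$
be the Gibbs measure of a H\"older potential. Let $\pi:\Sigma\to\R^n$ be a H\"older
map with $F\circ\pi=\pi\circ\sigma$, and suppose that $F$ is Lipschitz on
$\Lambda=\pi(\Sigma)$. The sequence $x_i=\pi(\sigma^i\omega)$, with $\omega$ drawn
from $\Prob$, is called a \emph{Gibbs orbit}. It is the orbit of one point drawn from
$\mu=\pi_*\Prob$. Every equilibrium state of a H\"older potential on a mixing
hyperbolic basic set arises in this way, with $\pi$ finite-to-one (Bowen, 1975).

After a dilation, which only changes $\gamma$, assume that
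$\Lambda\subset[-\frac12,\frac12]^n$. By the Gibbs property, $\Prob[ww']$ is
comparable to $\Prob[w]\Prob[w']$ for every admissible concatenation of words.
Consequently there are $A\ge1$ and $\alpha>0$ with the following properties.
\begin{itemize}
\item[(G1)] If $\Z$ is cut into $k$ intervals, then $\Prob$ is at most $A^k$ times the
product of its marginals on those intervals.
\item[(G2)] There are points $x_i^h\in\Lambda$, depending only on
$\omega_{i-h},\dots,\omega_{i+h}$, with $|x_i-x_i^h|\le Ae^{-\alpha h}$.
\end{itemize}
On inadmissible words, $x_i^h\in\Lambda$ is defined arbitrarily.

The measure $\mu$ is called \emph{diffuse} if, after adjusting $A$ and $\alpha$,
\begin{equation}\label{eq:diffuse}
 \int\log\frac{M_p(x,r)}{|p(x)|}\,d\mu(x)\le A\,d\,r^\alpha
 \qquad(d\ge1,\ 0\ne p\in\Pol_d,\ r>0).
\end{equation}
By Bernstein's inequality, it suffices to check this for small $r$.

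\subsection{Measures of Large Dimension}

\begin{lemma}\label{lem:lebesgue}
For $0<\beta<1$, $r>0$ and $0\neq p\in\Pol_d$,
$\int_{[-1,1]^n}\log(M_p(x,r)/|p(x)|)\,dx\le C_\beta\,d\,r^\beta$.
\end{lemma}

\begin{proof}
Let $u_k(x)$ be the maximum of $\log|p|$ when each of the first $k$ coordinates of $x$
moves in a complex disc of radius $r$. The integrand equals
$\sum_{k=1}^n(u_k-u_{k-1})$. As a function of the $k$-th coordinate, $u_{k-1}$ is a
subharmonic function $v(\zeta)\le d\log^+|\zeta|+O(1)$. Its Riesz measure $\nu$ has
mass at most $d$, and
$v(\zeta)-v(s)=\int\log(|\zeta-w|/|s-w|)\,d\nu(w)$ whenever $v(s)$ is finite. With
$s=(x)_k$, it follows that
\[
 u_k(x)-u_{k-1}(x)\le\int\log\Big(1+\frac r{|s-w|}\Big)d\nu(w)
 \le\frac{r^\beta}{\beta}\int\frac{d\nu(w)}{|s-w|^\beta}
\]
for almost every $x$. Now integrate, first in $s$.
\end{proof}

The next criterion asks for correlation dimension greater than $n-1$. The same
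threshold appears in the Remez inequalities of Brudnyi and Brudnyi (2007).

\begin{lemma}\label{lem:dimension}
If $(\mu\times\mu)\{|x-y|\le r\}\le Cr^s$ for some $s>n-1$ and all $r>0$, then $\mu$
is diffuse.
\end{lemma}

\begin{proof}
Choose $n-1<s'<\min(s,n)$ and $n-s'<\beta<1$. For $r\le1$, let $X$ be the set of $x$
with $\mu\{y:|y-x|\le r\}\le r^{s'}$. Its complement has measure at most $Cr^{s-s'}$.
The quantity $\nu(x,r)=\log(M_p(x,2r)/M_p(x,r))$ is at most $d\log2$. It is also at
most $\log(M_p(x',3r)/|p(x')|)$ for every real $x'$ with $|x'-x|\le r/2$. For a given
$x'$, the points $x\in X$ this close to $x'$ have measure at most $r^{s'}$. Averaging
over $x'$ and using Lemma~\ref{lem:lebesgue} gives
\[
 \int\nu(x,r)\,d\mu\le Cd\,(r^{s-s'}+r^{s'-n+\beta}).
\]
Summing over the radii $r/2,r/4,\dots$ gives \eqref{eq:diffuse}.
\end{proof}

\subsection{Hyperbolic Sets}

For analytic hyperbolic dynamics, no condition on the dimension is needed. Let $\pi$
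be the coding of a hyperbolic basic set by a Markov partition. For $\eta\in\Sigma$,
draw $\omega$ from $\Prob(\,\cdot\mid\omega_0=\eta_0)$. The \emph{unstable slice} of
$\mu$ at $\eta$ is the law of $\pi(\dots,\eta_{-1},\eta_0,\omega_1,\omega_2,\dots)$.
It is carried by the unstable manifold of $\pi\eta$. The \emph{stable slice} is defined
by replacing the past instead of the future.

For analytic $F$, the local stable and unstable manifolds are analytic graphs over
their tangent spaces $E^s$ and $E^u$. Call $\mu$ \emph{nondegenerate} if no slice
charges the zero set of a nonzero real analytic function on a connected open subset of
its manifold.

\begin{theorem}\label{thm:diffuse}
Let $\Lambda$ be an infinite mixing hyperbolic basic set, near which $F$ is a real
analytic diffeomorphism. Then every nondegenerate Gibbs measure on $\Lambda$ is
diffuse.
\end{theorem}

\begin{proof}
\emph{Step 1: charts.} Extend $F^{\pm1}$ holomorphically to a complex neighborhood of
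$\Lambda$, and let $\Pi^s,\Pi^u$ be the projections of the complexified hyperbolic
splitting. For $x\in\Lambda$ and $h\ge1$, set
\begin{gather*}
 B_h(x)=\{z\in\C^n:|F^jz-F^jx|<\epsilon\text{ for }|j|\le h\},\\
 \chi(z)=\big(\Pi^s_{F^{-h}x}(F^{-h}z-F^{-h}x),\ \Pi^u_{F^hx}(F^hz-F^hx)\big).
\end{gather*}
Identify the target of $\chi$ with $\C^n$ by real orthonormal bases of the two
factors. For small $\epsilon$ there are $C$, $\theta<1$ and a ball $\Omega$ centered
at $0$, all independent of $x$ and $h$, such that $\chi(B_h(x))\supset\Omega$ and
\begin{equation}\label{eq:cross}
 |F^jz-F^jz'|\le C\theta^{h-|j|}|\chi(z)-\chi(z')|\qquad(z,z'\in B_h(x),\ |j|\le h).
\end{equation}

This is the usual Lyapunov--Perron argument. The deviations $\delta_j=F^jz-F^jx$
satisfy $\delta_{j+1}=DF\,\delta_j+R_j(\delta_j)$, where $R_j(0)=0$ and $R_j$ has
Lipschitz constant $O(\epsilon)$. With boundary data $\chi(z)=(\xi^s,\xi^u)$, this is
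equivalent to
\[
 \delta_j=DF^{j+h}\xi^s+DF^{j-h}\xi^u+\sum_{l=-h}^{h-1}\Gamma_{jl}R_l(\delta_l),
 \qquad\|\Gamma_{jl}\|\le C\theta_0^{|j-l|},
\]
where $\theta_0<1$ is the rate of hyperbolicity. For $\theta_0<\theta<1$ and small
$\epsilon$, the right side is a contraction both in the norm $\max_j|\delta_j|$ and in
the norm $\max_j\theta^{|j|-h}|\delta_j|$. The first gives a solution for all small
$\xi$, and the second gives \eqref{eq:cross}. In particular, $\chi$ has a holomorphic
inverse $\Psi:\Omega\to B_h(x)$.

Write $x=\pi\omega$, and let $Z$ be the cylinder of sequences that agree with $\omega$
on $[-h-q,h+q]$. By \eqref{eq:cross} and the H\"older continuity of $\pi$, a large
constant $q$ ensures two things. The orbit of each $y\in\pi(Z)$ stays within
$\epsilon/2$ of that of $x$ for $|j|\le h$, and $\chi$ maps both $B_{h+q}(x)$ and
$\pi(Z)$ into $\frac12\Omega$.

Let $D(\xi,k)$ be the Euclidean ball of radius $e^{-bk}$ about $\xi$. By
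\eqref{eq:cross} and the Lipschitz bounds for $F^{\pm1}$, a large constant $b$ ensures
that $D(\xi,1)\Subset\Omega$ for $\xi\in\frac12\overline\Omega$, and that
\begin{equation}\label{eq:inclusion}
 \Psi\big(D(\chi(y),k)\big)\subset B_{h+kq}(y)\qquad(y\in\pi(Z),\ k\ge1).
\end{equation}

\emph{Step 2: limit measures.} Let $\lambda_{\omega,h}$ be the law of
$\chi(\pi\omega')$, with $\omega'$ drawn from $\Prob(\,\cdot\mid Z)$. We claim that no
weak limit $\lambda$ of these measures, as $h\to\infty$ with $\omega$ varying, charges
a proper complex analytic subset of $\Omega$.

Pass to a subsequence along which $\sigma^{\pm h}\omega\to\eta^\pm$ and the bases
converge. Uniformly in $\omega'\in Z$, the point $F^h\pi\omega'$ is within $o(1)$ of
$\pi(\dots,\eta^+_0,\omega'_{h+1},\omega'_{h+2},\dots)$, which lies on the local
unstable manifold of $\pi\eta^+$. The symmetric statement holds for
$F^{-h}\pi\omega'$. By the Gibbs property, the joint law of $(\omega'_j)_{j\le-h}$ and
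$(\omega'_j)_{j\ge h}$ given $Z$ is at most $C$ times the product of their
unconditional laws. Hence $\lambda\le C\lambda^s\times\lambda^u$, where $\lambda^s$
and $\lambda^u$ are restrictions of slices, read in the analytic charts $\Pi^s$ and
$\Pi^u$.

Let $f\not\equiv0$ be holomorphic on a polydisc. The set of $\xi^s$ with
$f(\xi^s,\cdot)\equiv0$ is $\lambda^s$-null by nondegeneracy. For every other $\xi^s$,
the zeros of $f(\xi^s,\cdot)$ are $\lambda^u$-null. Fubini's theorem proves the claim.

\emph{Step 3: a compactness argument.} Let $\mathcal V$ be the family of
plurisubharmonic functions $v\le0$ on $\Omega$ with $\sup_{\Omega/2}v\ge-1$. Every
sequence in $\mathcal V$ has a subsequence converging in $L^1_{loc}$ to a
plurisubharmonic function $v\not\equiv-\infty$. Let $g_v(\xi,k)$ be the mean of $-v$
over $D(\xi,k)$. It is nonnegative and concave in $k\ge1$. Thus $g_v(\xi,k)/(k-1)$
decreases in $k$, and its limit is $b$ times the Lelong number of $v$ at $\xi$. We
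claim that there are $k\ge2$ and $h_0$ such that
\begin{equation}\label{eq:lelong}
 \int g_v(\xi,k)\,d\lambda_{\omega,h}(\xi)\le k/2
 \qquad(v\in\mathcal V,\ \omega\in\Sigma,\ h\ge h_0).
\end{equation}

Otherwise there are counterexamples $v_k,\lambda_k$ for every $k$, with $h\ge k$.
Along a subsequence, $v_k\to v$ and $\lambda_k\to\lambda$. For fixed $j\ge2$ and
$k\ge j$, monotonicity gives $\int g_{v_k}(\cdot,j)\,d\lambda_k\ge(j-1)/2$. The
continuous functions $g_{v_k}(\cdot,j)$ converge uniformly on
$\frac12\overline\Omega$, so $\int g_v(\cdot,j)\,d\lambda\ge(j-1)/2$. Letting
$j\to\infty$ shows that $v$ has positive Lelong number on a set of positive
$\lambda$-measure. By Siu (1974), the points with positive Lelong number form a
countable union of proper analytic sets. This contradicts Step 2.

\emph{Step 4: decay.} Let $p\in\Pol_d$ be nonconstant, let $u=d^{-1}\log|p|$, and let
$s_h(x)=\sup_{B_h(x)}u$. Then $s_h$ decreases to $u$, and $s_h>s_{h+q}$ by the maximum
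principle. Put $\Delta_h=\int(s_h-s_{h+q})\,d\mu$. The set $B_h(x)$ contains the
polydisc of radius $e^{-Ch}$ about $x$, so $\Delta_{h_0}\le C$ by Bernstein's
inequality.

The function $v=(u\circ\Psi-s_h(x))/(s_h(x)-s_{h+q}(x))$ belongs to $\mathcal V$. By
\eqref{eq:inclusion} and \eqref{eq:lelong}, for $h\ge h_0$,
\[
 s_h(x)-\mathbb E\big[s_{h+kq}\circ\pi\mid Z\big]\le\tfrac k2\big(s_h(x)-s_{h+q}(x)\big).
\]
Integration over $\omega$ gives
$\Delta_h+\Delta_{h+q}+\dots+\Delta_{h+(k-1)q}\le\frac k2\Delta_h$. So one of these
terms is at most $\Delta_h/2$, and none exceeds $k\Delta_h$. Iteration gives
$\Delta_{h_0+jq}\le C2^{-j/k}$. Therefore $\int(s_h-u)\,d\mu\le Ce^{-ch}$, uniformly
in $p$ and $d$. Since $d^{-1}\log M_p(x,e^{-Ch})\le s_h(x)$, this proves
\eqref{eq:diffuse}.
\end{proof}

\section{Polynomial Interpolation on One Orbit}

In this section, $(x_i)$ is a Gibbs orbit and $\mu$ is diffuse. Taking $p=(z)_1-a$ in
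\eqref{eq:diffuse} gives $\mu\{|(x)_1-a|\le s\}\le Cs^\alpha$. Let $Y$ be a function
of $\omega_{i-h},\dots,\omega_{i+h}$, and let $|i-j|>2h$. Replacing $x_j$ by $x_j^h$
and applying (G1) and Fubini's theorem gives
\begin{equation}\label{eq:decor}
 \Prob\big(|Y-(x_j)_1|\le s\big)\le C(s+e^{-\alpha h})^\alpha.
\end{equation}
The first lemma treats short returns by the device used in Collet (2001).

\begin{lemma}\label{lem:returns}
For $i\ne j$ and $r>0$, $\Prob(|x_i-x_j|\le r)\le Cr^c$.
\end{lemma}

\begin{proof}
Let $r$ be small, let $j=i+k$ with $k>0$, and let $B\ge2$ be a Lipschitz constant of
$F$ on $\Lambda$. Set $h=\lfloor\log(1/r)/(8\log B)\rfloor$. If $k>2h$, let $k'=k$.
Otherwise let $k'$ be a multiple of $k$ in $(2h,4h]$. In both cases $|x_i-x_j|\le r$
implies $|x_i-x_{i+k'}|\le B^{4h}r\le r^{1/2}$. Apply \eqref{eq:decor} with
$Y=(x_i^h)_1$.
\end{proof}

A set of integers is \emph{$t$-separated} if its distinct elements differ by at least
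$t$. All random polynomials below are functions of finitely many symbols, defined on
all words.

\begin{lemma}\label{lem:small}
There are constants $C_0,C_1$ with the following property. Let $t,d\ge1$ and
$J\ge C_1td$ be integers, and let $T$ be a finite $t$-separated set. For $i\in T$, let
$p_i\in\Pol_d$ be a random normalized polynomial. Suppose that $T$ can be ordered so
that $p_i$ does not depend on the symbols within distance $J$ of $i$, or of any later
element of $T$. Then
\[
 \Prob\big(|p_i(x_i)|<e^{-C_0td}\text{ for all }i\in T\big)\le(Ce^{-ct})^{|T|}.
\]
\end{lemma}

\begin{proof}
First let $p\in\Pol_d$ be deterministic and normalized. Put $r_h=Ae^{-\alpha h}$ and
$U_h=d^{-1}\log M_p(x_i^h,r_h)$. By (G2),
\[
 \log|p(x_i)|\le d\,U_h\le\log M_p(x_i,2r_h).
\]
Hence \eqref{eq:diffuse} gives $\mathbb E(U_{h-1}-U_h)^+\le Ce^{-2ch}$. The event
$W_{i,h}(p)=\{U_{h-1}-U_h>e^{-ch}\}$ therefore has probability at most $Ce^{-ch}$, and
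it depends only on the symbols in $[i-h,i+h]$.

Bernstein's inequality gives $U_t\ge-Ct$. If no $W_{i,h}(p)$ with $t<h\le J$ occurs,
then $U_J\ge-Ct$ as well. For suitable $C_0$ and $C_1$, the Lipschitz bound then gives
\[
 |p(x_i)|\ge e^{-Ctd}-Cr_J\ge e^{-C_0td}.
\]

So on the event in the lemma, each $i\in T$ has some $h_i\in(t,J]$ for which
$W_{i,h_i}(p_i)$ occurs. Select disjoint intervals $[i-h_i,i+h_i]$, $i\in T'$,
greedily by decreasing length. Every element of $T$ is within $2h_i$ of some $i\in T'$.
Since $T$ is $t$-separated, $\sum_{T'}h_i\ge t|T|/5$.

Fix $T'$ and these $h_i$. Cut $\Z$ at the ends of the selected intervals, and use (G1)
to pass to the product measure. Integrate over the selected intervals one at a time,
starting with the last in the given order. At each stage, neither the current
polynomial nor the remaining events depend on the symbols being integrated. Thus
\[
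 \Prob\Big(\bigcap_{i\in T'}W_{i,h_i}(p_i)\Big)\le\prod_{i\in T'}Ce^{-ch_i}
 \le e^{-ct|T|/10}\prod_{i\in T'}Ce^{-ch_i/2}.
\]
The sum of the last product over all $T'$ and $(h_i)$ is at most
$(1+\sum_hCe^{-ch/2})^{|T|}$.
\end{proof}

\begin{theorem}\label{thm:lagrange}
Let $(x_i)$ be a Gibbs orbit in $\R^n$, $n\ge2$, with diffuse measure. For large $m$,
with probability at least $1-m^{-2}$, there are polynomials $L_1,\dots,L_m$ with
\[
 L_i(x_j)=\delta_{ij},\qquad
 \deg L_i\le N_+:=N+\lceil CN^{9/10}\rceil,\qquad\|L_i\|_1\le C^N.
\]
\end{theorem}

\begin{proof}
All snapshot indices lie in $\{1,\dots,m\}$. Put $w=\lceil N^{3/10}\rceil$ and
$\ell=w^4$. Then $\ell/N\to\infty$, and $\ell/m\to0$ because $n\ge2$. Call a quantity
\emph{negligible} if its modulus is at most $e^{-c\ell}$. A normalized polynomial that
vanishes at $x_j^\ell$ is negligible at $x_j$. Steps 1--3 construct test polynomials,
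and each step fails with probability $o(m^{-2})$.

\emph{Step 1: separation from nearby times.} For every $i$ there is a polynomial $q_i$
of degree at most $Cw^3$ such that
\[
 \|q_i\|_1\le1,\qquad|q_i(x_i)|\ge e^{-Cw^3\log m},\qquad
 q_i(x_j)\text{ is negligible for }0<|j-i|\le3\ell.
\]
Indeed, by Lemma~\ref{lem:returns} all snapshots are at least $m^{-C}$ apart, except
with probability $m^{-3}$. For each $j$ with $0<|j-i|\le2w^3$, take the factor
$((z)_k-(x_j)_k)/2$, where $k$ maximizes $|(x_i-x_j)_k|$.

Next take a normalized $p$ of degree at most $N(6\ell)\le Cw^2$ that vanishes at
$x_j^{w^3}$ for $2w^3<|j-i|\le3\ell$. It does not depend on the symbols within $w^3$
of $i$. Lemma~\ref{lem:small}, with $T=\{i\}$, $J=w^3$ and $t=\lceil C\log m\rceil$,
gives $|p(x_i)|\ge e^{-Cw^2\log m}$ except with probability $m^{-4}$. For the indices
$j$ just listed, $|p(x_j)|\le Ce^{-\alpha w^3}$, so the power $p^w$ is negligible at
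$x_j$. Let $q_i$ be the product of $p^w$ and the linear factors.

\emph{Step 2: separation from sparse sets.} Let $\kappa$ be a large constant and
$\delta\le1/10$ a small one, chosen below in that order. For each power of two
$b\le2\delta m$, set
\[
 t_b=\lceil\kappa\log(m/b)\rceil,\qquad d_b=N(4bt_b).
\]
Let $b\le\delta m$. Consider a $t_b$-separated set $T$ with $b$ elements and an
arbitrary set $B$ with $2b$ elements. Let $S=\{j:\operatorname{dist}(j,B)<t_b\}$, so
that $|S|\le4bt_b$. For $i\in T$, choose normalized $p_i^\pm\in\Pol_{d_b}$ that vanish
at $x_j^\ell$ for all $j\in S$ with $\pm(j-i)>2\ell$.

Lemma~\ref{lem:small} applies with $J=\ell$, since $t_bd_b\le CN$. Use the decreasing
order of $T$ for $(p_i^+)$ and the increasing order for $(p_i^-)$. If every $i\in T$
has $|p_i^\pm(x_i)|<e^{-C_0t_bd_b}$ for some sign, then one sign serves for at least
half of $T$. For large $\kappa$, this has probability at most
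\[
 2^{b+1}(Ce^{-ct_b})^{b/2}\le(b/m)^{9b}.
\]
There are at most $(em/b)^{3b}\le(m/b)^{6b}$ pairs $(T,B)$. The total failure
probability for each $b$ is thus at most $(b/m)^{3b}\le m^{-3}$.

Choose $\delta$ so that $2d_b\le N$ for all $b\le\delta m$. Outside the failure
events, every triple $(b,T,B)$ has an $i\in T$ for which $P=p_i^+p_i^-q_i$ satisfies
\begin{equation}\label{eq:sparse}
 P\in\Pol_{N_+},\quad\|P\|_1\le1,\quad|P(x_i)|\ge e^{-\Gamma_b},\quad
 P(x_j)\text{ is negligible for }j\in S\setminus\{i\}.
\end{equation}
Here $\Gamma_b=2C_0t_bd_b+Cw^3\log m$. Since $b$ runs over powers of two,
\begin{equation}\label{eq:sum}
 \sum_b(\Gamma_b+\log4m)\le C\sum_bb^{1/n}\log^{1+1/n}(m/b)+Cw^3\log^2m\le CN.
\end{equation}

\emph{Step 3: separation of most snapshots from all others.} Partition
$\{1,\dots,m\}$ into intervals $Q$ with $\ell/2\le|Q|\le\ell$. Choose a normalized
$p_Q\in\Pol_N$ that vanishes at $x_j^\ell$ whenever $\operatorname{dist}(j,Q)>2\ell$.
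Let $t$ be a large constant, and call $i\in Q$ \emph{bad} if $|p_Q(x_i)|<e^{-C_0tN}$.

If $Q$ contains at least $\delta|Q|$ bad indices, then it contains a $t$-separated set
of $k=\lceil\delta|Q|/t\rceil$ bad indices. By Lemma~\ref{lem:small} with $J=\ell$,
this has probability at most
\[
 \binom{|Q|}{k}(Ce^{-ct})^k\le\Big(\frac{et}{\delta}\,Ce^{-ct}\Big)^k\le2^{-k}.
\]
So, except with probability $me^{-c\ell}$, fewer than $\delta m$ indices are bad. If
$i\in Q$ is not bad, then $P=p_Qq_i\in\Pol_{N_+}$ satisfies $\|P\|_1\le1$ and
$|P(x_i)|\ge e^{-CN}$, and it is negligible at every other snapshot.

\emph{Step 4: conclusion.} Suppose that Steps 1--3 succeed, and let $a\in\C^m$ satisfy
$\max_j|a_j|=1$. We claim that some $P\in\Pol_{N_+}$ with $\|P\|_1\le1$ satisfies
\begin{equation}\label{eq:dual}
 \Big|\sum_ja_jP(x_j)\Big|\ge e^{-CN}.
\end{equation}
Define $\eta_1=1$ and $\eta_{2b}=\eta_be^{-\Gamma_b}/(4m)$. By \eqref{eq:sum}, all of
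these thresholds are at least $e^{-CN}$. Say that $b$ is \emph{reached} if
$\{j:|a_j|\ge\eta_b\}$ contains a $t_b$-separated set with $b$ elements. Clearly $1$
is reached.

Suppose that some $b\le\delta m$ is reached, by a set $T$, and that $2b$ is not. A
maximal $t_{2b}$-separated subset of $\{j:|a_j|\ge\eta_{2b}\}$ then has fewer than
$2b$ elements. Enlarge it to a set $B$ with $2b$ elements. Since $t_{2b}\le t_b$,
maximality gives $|a_j|<\eta_{2b}$ for all $j\notin S$. The polynomial in
\eqref{eq:sparse} therefore satisfies
\[
 \Big|\sum_ja_jP(x_j)\Big|\ge\eta_be^{-\Gamma_b}-me^{-c\ell}-m\eta_{2b}
 \ge\tfrac12\eta_be^{-\Gamma_b},
\]
which gives \eqref{eq:dual}.

In the remaining case, the first power of two above $\delta m$ is reached. Then more
than $\delta m$ indices satisfy $|a_i|\ge e^{-CN}$. One of them is not bad, and its
polynomial from Step 3 gives \eqref{eq:dual}.

The set $\{(P(x_j))_j:P\in\Pol_{N_+},\ \|P\|_1\le1\}$ is compact, convex and balanced.
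By \eqref{eq:dual} and the separation theorem, it contains $e^{-CN}$ times each
standard basis vector of $\C^m$.
\end{proof}

\section{Dynamic Mode Decomposition with Unbounded Koopman Operators}

By the Borel--Cantelli lemma, the conclusion of Theorem~\ref{thm:lagrange} holds
almost surely for all large $m$. The next lemma is deterministic, and transfers that
conclusion to the kernels.

\begin{lemma}\label{lem:kernel}
Suppose that $x_1,\dots,x_m\in[-1,1]^n$ admit polynomials $L_i$ as in
Theorem~\ref{thm:lagrange}. Let $\rho\ge1$ and $2\rho\le R\le\sqrt N$. For every
function $f$,
\begin{equation}\label{eq:stable}
 \|I_mf\|_\rho\le(C\rho)^N\max_i|f(x_i)|,\qquad
 \|I_mf\|_H\le(C\sqrt N)^N\max_i|f(x_i)|.
\end{equation}
If $f$ is holomorphic near $\{|z|\le R\}$, then
\begin{equation}\label{eq:error}
 \|f-I_mf\|_\rho\le(C\rho/R)^N\|f\|_R.
\end{equation}
The constant $C$ does not depend on $f$, $\rho$ or $R$.
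\end{lemma}

\begin{proof}
Since $m\ge\dim\Pol_{N-1}$, the span of the $L_i$ has codimension
$k=O(N^{n-1/10})$ in $\Pol_{N_+}$. Set $N_-=N_+-N(k)$. Then
$|N_\pm-N|=O(N^{1-1/(10n)})$, so $N^{|N_\pm-N|}\le2^N$. The exponents $N_\pm$ may
therefore be replaced by $N$ in all estimates below.

Let $0\ne p\in\Pol_{N_-}$. The space $p\,\Pol_{N(k)}\subset\Pol_{N_+}$ has dimension
greater than $k$. Hence $pq=\sum_i(pq)(x_i)L_i$ for some normalized $q$. The
Gelfond--Mahler inequality (Mahler, 1962) states that
$\|p\|_1\|q\|_1\le2^{n\deg(pq)}\|pq\|_1$. It follows that
\[
 \|p\|_1\le C^N\max_i|p(x_i)|\qquad(p\in\Pol_{N_-}).
\]
Suppose that $f$ vanishes at the snapshots, and apply this to its Taylor polynomial
$p$ of degree $N_-$. By \eqref{eq:taylor}, $\|p\|_1\le(C/R)^N\|f\|_R$. Bernstein's
inequality and \eqref{eq:taylor} then give $\|f\|_\rho\le(C\rho/R)^N\|f\|_R$.

For $g\in H$, the reproducing property gives $\|g\|_{\sqrt N}\le C^N\|g\|_H$. The
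function $g-I_mg$ vanishes at the snapshots and has norm at most $\|g\|_H$. Therefore
\begin{equation}\label{eq:power}
 \|g-I_mg\|_\rho\le(C\rho/\sqrt N)^N\|g\|_H.
\end{equation}
Note also that $\|\Theta^{\pm1}\|_{\sqrt N}\le C^N$. Let $\tau$ be a Taylor polynomial
of degree at most $N_+$ of a function $\phi$, and let $1\le r\le\sqrt N$. Parseval's
identity and the bound $\beta!\le N_+^{|\beta|}$ give
\begin{equation}\label{eq:fock}
 \|\Theta\tau\|_H\le(C\sqrt N/r)^N\|\phi\|_r.
\end{equation}

To prove \eqref{eq:stable}, assume that $\max_i|f(x_i)|=1$, and put
$g=\Theta\sum_i(f/\Theta)(x_i)L_i$. Then $I_mg=I_mf$ and $\|g\|_\rho\le(C\rho)^N$.
Moreover $\|g\|_H\le(C\sqrt N)^N$, by \eqref{eq:fock} with $r=1$. This gives the
second bound, and \eqref{eq:power} gives the first.

To prove \eqref{eq:error}, assume that $\|f\|_R=1$. Put $g=\Theta\tau$, where $\tau$
is the Taylor polynomial of $f/\Theta$ of degree $N$. Then
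\begin{equation}\label{eq:approx}
 \|g\|_H\le(C\sqrt N/R)^N,\qquad\|f-g\|_r\le(Cr/R)^N\quad(1\le r\le\rho).
\end{equation}
Write $f-I_mf=(f-g)-I_m(f-g)+(g-I_mg)$, and apply \eqref{eq:approx},
\eqref{eq:stable} and \eqref{eq:power} to the three terms.
\end{proof}

Elements of $V_m$ are thus close to polynomials. If $v\in V_m$ and $\tau$ is its Taylor
polynomial of degree $2N$, then \eqref{eq:taylor} and \eqref{eq:stable} with
$\rho=\sqrt N/2$ give, for fixed $R$ and large $m$,
\begin{equation}\label{eq:nearpoly}
 \|v-\tau\|_R\le(CR^2/\sqrt N)^N\|v\|_1\le N^{-N/4}\|v\|_1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let the snapshots be a Gibbs orbit of $F:\R^n\to\R^n$ whose measure
$\mu$ is diffuse. Let $K$ be the Gaussian RBF or the exponential dot product kernel,
with any fixed $\gamma>0$. For $\mu$-almost every initial state, the forecasts
\eqref{eq:forecast} have the following properties.
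\begin{enumerate}
\item[(a)] If $F$ is entire, then $\|\hat F_m^k-F^k\|_\rho^{1/N}\to0$ for all $k\ge1$
and $\rho>0$.
\item[(b)] If $\hat F_m^1(x)\to F(x)$ for every $x\in\R^n$, then $F$ is entire.
\item[(c)] If $F$ is polynomial and $k,\rho$ are fixed, then
$\|\hat F_m^k-F^k\|_\rho\le C^NN^{-N/2}$ for large $m$. For the Gaussian RBF, also
$\|\hat F_m^k-F^k\|_\rho\ge C^{-N}N^{-N/2}$. Here $C$ may depend on $k$ and $\rho$.
\item[(d)] If $F$ is polynomial and $\rho$ is fixed, then there is $c>0$ such that
$\|\hat F_m^k-F^k\|_\rho\le N^{-N/4}$ for large $m$ and all $k\le c\log m$.
\item[(e)] There is $C$ such that, for every $\epsilon\in(0,1)$,
\[
 \limsup_{m\to\infty}\ \sup_{k\ge C\log m}\
 \mu\{x:|\hat F_m^k(x)-F^k(x)|\le\epsilon\}\le C\epsilon^\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts (a) and (d), and the upper bound in (c).} Assume that $\rho\ge1$. The
errors $e_j=\hat F_m^j-F^j$ satisfy $e_0=I_mg_{id}-g_{id}$ and
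\[
 e_{j+1}=I_m(e_j\circ F)+(I_mF^{j+1}-F^{j+1}).
\]
The first term involves $e_j$ only at the points $x_2,\dots,x_{m+1}$, which lie in the
unit cube. Lemma~\ref{lem:kernel} and induction give
\begin{equation}\label{eq:multi}
 \|e_k\|_\rho\le(k+1)\Big(\frac{(C\rho)^{k+1}}R\Big)^N\max_{j\le k}\|F^j\|_R
 \qquad(2\rho\le R\le\sqrt N).
\end{equation}
Taking $R$ fixed and arbitrarily large proves (a).

For polynomial $F$ there are $B,D\ge2$ with $\|F^j\|_R\le(BR)^{D^j}$ for all $R\ge1$.
Taking $R=\sqrt N$ gives the upper bound in (c). If $k\le c\log m$ with $c$ small,
then $D^k\le\sqrt N$ and $(C\rho)^{k+1}\le N^{1/8}$. The right side of
\eqref{eq:multi} is then at most $(k+1)2^NN^{-3N/8}$, which proves (d).

\emph{The lower bound in (c).} Let $f\ne0$ be a coordinate of $F^k$, and let
$v=\sum_ia_iK(\cdot,x_i)$ be its forecast. By \eqref{eq:approx} with $R=\sqrt N$ and
the upper bound, there is $g\in H$ with $\|g\|_H\le C^N$ and
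$\|v-g\|_1\le(C/\sqrt N)^N$. Since $v=I_mg+I_m(v-g)$, \eqref{eq:stable} gives
$\|v\|_H\le C^N$. The second bound in \eqref{eq:stable} also says that
$\|G^{-1}\|\le(CN)^N$. As $\|v\|_H^2=a^TGa$, it follows that
$\sum_i|a_i|\le(C\sqrt N)^N$.

Restrict to a real line through $0$ on which $f$ is a nonzero polynomial, of degree
$d$ say. Consider Taylor coefficients of order $j\in[N,2N]$ with $j\equiv d\pmod2$.
The function $v/\Theta$ is a sum of exponentials with bounded frequencies, so its
coefficient has modulus at most
\[
 C^NN^{N/2}/j!\le C^NN^{N/2-j}.
\]
The function $f/\Theta$ has the form $f(s)e^{bs^2}$ with $b>0$. Its coefficient is
asymptotic to a nonzero constant times $b^{(j-d)/2}/((j-d)/2)!$, so its modulus is at
least $C^{-N}N^{-j/2}$. Take $j=N+\kappa N/\log N+O(1)$ with a large constant
$\kappa$. The second bound is then at least twice the first. Hence $(f-v)/\Theta$ has
a coefficient of order at most $2N$ and modulus at least $C^{-N}N^{-N/2}$. Cauchy's
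estimate completes the proof of (c).

\emph{Part (b).} By Lemma~\ref{lem:kernel}, $\hat F_m^1-I_mF=I_m(e_0\circ F)$ tends to
zero on compact sets. So $I_mf\to f$ pointwise on $\R^n$ for each coordinate $f$ of
$F$. Put $v_m=I_mf-I_{m-1}f\in V_m$, and fix $R\ge2\rho\ge2$. There are $B<\infty$ and
a set $S$ occupying at least half of $[-R,R]^n$ on which $|v_m|\le B$ for all $m$.

Lemma~\ref{lem:lebesgue} with $r=2$, after scaling, gives
$\|\tau\|_R\le C^N\sup_S|\tau|$ for $\tau\in\Pol_{2N}$, with $C$ independent of $R$.
Together with \eqref{eq:nearpoly}, this gives
\[
 \|v_m\|_R\le C^N\big(B+2N^{-N/4}\|v_m\|_R\big).
\]
Hence $\|v_m\|_R\le2BC^N$ for large $m$. Since $I_{m-1}v_m=0$, estimate
\eqref{eq:error} for $m-1$ snapshots gives $\|v_m\|_\rho=O(2^{-N})$ once $R/\rho$ is a
large enough constant. These bounds are summable in $m$. Thus $I_mf$ converges locally
uniformly on $\C^n$, and its limit is an entire extension of $f$.

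\emph{Part (e).} Fix the training data, and let $v\in V_m$ be the first coordinate of
$\hat F_m^k$. Draw a new point $x=\pi\omega$, and let $x^h$ be its approximation from
(G2). If $v=0$, use \eqref{eq:decor} with $Y=0$. Otherwise take $\tau$ as in
\eqref{eq:nearpoly}, and let $r=N^{-2/\alpha}$. Apply \eqref{eq:diffuse} at the radii
$2$ and $r$. By Markov's inequality, outside a set of measure $O(1/\log N)$,
\[
 |\tau(x)|\ge N^{-N/8}\|\tau\|_1\qquad\text{and}\qquad M_\tau(x,r)\le2|\tau(x)|.
\]
At such points, \eqref{eq:nearpoly} gives $M_v(x,r)\le3|v(x)|$.

Choose $h=O(\log m)$ with $Ae^{-\alpha h}\le r/m$. The Schwarz lemma gives
$|v(x^h)-v(x)|\le4|v(x)|/m$. If in addition $|v(x)-(F^kx)_1|\le\epsilon$, then
$|v(x)|\le2$, and so $|v(x^h)-(F^kx)_1|\le\epsilon+8/m$. For $k>2h$, this has
probability at most $C\epsilon^\alpha+o(1)$, by \eqref{eq:decor} with $Y=v(x^h)$. All
of these bounds are uniform in $v$ and $k$.
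\end{proof}

\begin{corollary}\label{cor:hyp}
Let $\Lambda$ be an infinite mixing hyperbolic basic set, near which $F$ is a real
analytic diffeomorphism. Theorem~\ref{thm:main} holds for every nondegenerate Gibbs
measure on $\Lambda$. This includes
\begin{enumerate}
\item[(i)] every Gibbs measure, if $n=2$;
\item[(ii)] the SRB measure, if $\Lambda$ is an attractor and $\dim E^s=1$.
\end{enumerate}
If $\Lambda$ is an attractor with nondegenerate SRB measure, then (a), (c) and (d)
also hold for Lebesgue almost every initial state in its basin, provided that a
transient of $\lceil m^{2/3}\rceil$ steps is discarded before the snapshots are
recorded.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:diffuse}. The one-sided marginals of
$\Prob$ have no atoms and $\pi$ is finite-to-one, so the slices have no atoms. A
nonzero analytic function on a curve has countably many zeros. Nondegeneracy is
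therefore automatic on manifolds of dimension one. The unstable slices of the SRB
measure are absolutely continuous with respect to volume on their manifolds. This
proves (i) and (ii).

By stationarity and the Borel--Cantelli lemma, almost every orbit on $\Lambda$
satisfies the conclusion of Theorem~\ref{thm:lagrange} on the shifted windows, for all
large $m$. By absolute continuity of the stable foliation, Lebesgue almost every point
of the basin lies on the stable manifold of such an orbit. Its recorded snapshots
$x_j'$ then satisfy $|x'_j-x_j|=O(e^{-cm^{2/3}})$. Since $N=O(m^{1/2})$, the matrix
$(L_i(x_j'))$ differs from the identity by $o(1/m)$ in each entry. Inverting it gives
Lagrange polynomials for the $x_j'$ with the same bounds. The proofs of (a), (c) and
(d) use only these polynomials, through Lemma~\ref{lem:kernel}.
\end{proof}

\section{Examples}

For $b\neq0$ and large $a$, the H\'enon map $F(x,y)=(a-by-x^2,x)$ has a hyperbolic
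horseshoe conjugate to the full shift on two symbols (Devaney and Nitecki, 1979).
Choose an itinerary by tossing a coin, and train on the corresponding orbit. By
Corollary~\ref{cor:hyp}, the forecasts almost surely converge on the whole plane,
however thin the horseshoe is. The Gaussian rate is governed by the ambient dimension,
through $N\approx\sqrt{2m}$.

Hyperbolic attractors persist under $C^1$ perturbation, so there are polynomial maps
of the plane with Plykin attractors. For these, Corollary~\ref{cor:hyp} covers Lebesgue
almost every initial state in the basin, after the transient is discarded.

The noninvertible map $F(x,y)=(2x^2-1,2y^2-1)$ on $[-1,1]^2$ is a H\"older factor of
the full shift on four symbols. The uniform Bernoulli measure projects to the product
of two arcsine laws, whose correlation integral is $O(r^2\log^2(1/r))$. By
Lemma~\ref{lem:dimension}, Theorem~\ref{thm:main} applies to Lebesgue almost every
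orbit in the square.

\section{Conclusion}

For the Gaussian RBF and exponential dot product kernels, a bounded Koopman operator
requires affine dynamics. Convergence of the DMD forecasts requires much less. From one
typical Gibbs orbit with diffuse measure, they converge to the true dynamics at every
state exactly when the map is entire. This applies to every mixing analytic horseshoe
in the plane. For polynomial maps, the order of the prediction horizon and the Gaussian
rate are determined as well.

The results assume exact data and exact arithmetic, and the constants are not explicit.
They concern the full modal sum, and make no claim about individual DMD eigenvalues.
Nonuniformly hyperbolic systems, such as the classical H\'enon attractor, are not
covered.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item N.~Boull\'e, M.~J. Colbrook, G.~Conradie (2025). Convergent methods for Koopman
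operators on reproducing kernel Hilbert spaces. arXiv:2506.15782.
\item R.~Bowen (1975). \emph{Equilibrium States and the Ergodic Theory of Anosov
Diffeomorphisms}. Lecture Notes in Math.\ 470, Springer.
\item A.~Brudnyi, Yu.~Brudnyi (2007). Remez type inequalities and Morrey--Campanato
spaces on Ahlfors regular sets. \emph{Contemp.\ Math.}\ 445.
\item B.~Carswell, B.~MacCluer, A.~Schuster (2003). Composition operators on the Fock
space. \emph{Acta Sci.\ Math.\ (Szeged)} 69.
\item M.~Colbrook, R.~Moldenhauer, F.~M. Philipp, M.~Schaller, K.~Worthmann (2026).
Koopman operators on function spaces: invariance, compactness, and self-adjointness.
arXiv:2611.38208.
\item P.~Collet (2001). Statistics of closest return for some non-uniformly hyperbolic
systems. \emph{Ergodic Theory Dynam.\ Systems} 21.
\item R.~Devaney, Z.~Nitecki (1979). Shift automorphisms in the H\'enon mapping.
\emph{Comm.\ Math.\ Phys.}\ 67.
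\item T.-C. Dinh, V.-A. Nguy\^en (2014). Characterization of Monge--Amp\`ere measures
with H\"older continuous potentials. \emph{J.\ Funct.\ Anal.}\ 266.
\item D.~Fassler, R.~Morris, J.~Bramburger, S.~Brugiapaglia (2026). Finite-data error
bounds for approximating the Koopman operator: sampling measures, super-polynomial
convergence and regularization. arXiv:2609.31817.
\item E.~Gonzalez, M.~Abudia, M.~Jury, R.~Kamalapurkar, J.~A. Rosenfeld (2021). The
kernel perspective on dynamic mode decomposition. arXiv:2106.00106.
\item M.~Ikeda, I.~Ishikawa, Y.~Sawano (2022). Composition operators on reproducing
kernel Hilbert spaces with analytic positive definite functions. arXiv:1911.11992.
\item F.~K\"ohne, F.~M. Philipp, M.~Schaller, A.~Schiela, K.~Worthmann (2025).
$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended
dynamic mode decomposition. \emph{SIAM J.\ Appl.\ Dyn.\ Syst.}\ 24.
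\item M.~Korda, I.~Mezi\'c (2018). On convergence of extended dynamic mode
decomposition to the Koopman operator. \emph{J.\ Nonlinear Sci.}\ 28.
\item A.~Logunov (2018). Nodal sets of Laplace eigenfunctions: polynomial upper
estimates of the Hausdorff measure. \emph{Ann.\ of Math.}\ 187.
\item K.~Mahler (1962). On some inequalities for polynomials in several variables.
\emph{J.\ London Math.\ Soc.}\ 37.
\item M.~Rudelson, R.~Vershynin (2008). The Littlewood--Offord problem and
invertibility of random matrices. \emph{Adv.\ Math.}\ 218.
\item Y.-T. Siu (1974). Analyticity of sets associated to Lelong numbers and the
extension of closed positive currents. \emph{Invent.\ Math.}\ 27.
\item M.~O. Williams, C.~W. Rowley, I.~G. Kevrekidis (2015). A kernel-based method for
data-driven Koopman spectral analysis. \emph{J.\ Comput.\ Dyn.}\ 2.
\item D.~Yarotsky (2012). Univariate interpolation by exponential functions and
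Gaussian RBFs for generic sets of nodes. arXiv:1205.5961.
\end{list}

\end{document}
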